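# Cone Quasi-Concave Multi-Objective Programming: The Randomized Complexity of Finding a Nondominated Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted sum of quasi-concave objectives need not be quasi-concave, but the objective of the goal program $\text{Max}\,\min_i(f_i(x)-r_i)$ always is. We ask how many goal programs a randomized method must solve to find an $\varepsilon$-nondominated solution for $\ell$ objectives with values in $[0,1]$.

For a fixed closed, convex, acute dominance cone containing the nonnegative orthant, $O((\log 1/\varepsilon)^{\ell/4+3})$ goal programs suffice. If $\ell\ge8$ and every nonzero nonnegative vector is interior to the cone, then $(\log 1/\varepsilon)^{(\ell-7)/4-o(1)}$ are necessary. The optimal exponent is thus $\ell/4$ up to an absolute additive constant.

For the cones that bound all ratios of weights by $\rho$, and $\varepsilon=\ell^{-10}$, the number needed becomes polynomial in $\ell$ when $\rho$ reaches $\ell^2$, up to logarithmic factors. The lower bounds concern methods that see the objectives only through goal programs, with no limit on the number of variables.

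## 1. Introduction

Arrow and Enthoven [3] extended the theory of concave programming to a single quasi-concave objective. Charnes, Huang, Rousseau, Sun and Wei [6] sought the corresponding theory for several objectives, with the priorities of the decision maker expressed by a dominance cone in the sense of Yu [20]. They identified the main obstacle: quasi-concavity does not survive addition. Their sufficient condition for a general cone [6, Theorem 3.9] requires a global maximizer of a weighted sum, and finding one is NP-hard even for two summands [10]. The usual reduction of a polyhedral cone to the orthant (see [19]) also forms weighted sums.

Taking a minimum does preserve quasi-concavity. The goal attainment programs of Gembicki and Haimes [11] therefore stay within the scalar theory. One such program gives a weakly Pareto-optimal solution, but that solution may be dominated with respect to a larger cone. This leads to a quantitative form of the question in [6]: how many goal programs does one nondominated solution cost?

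The approximation literature aims at the whole frontier. The general method of Papadimitriou and Yannakakis [17] solves a number of subproblems that grows as a power of $1/\varepsilon$; see [12] for approximation under other cones. Finding a single solution is closer to finding a point in Ekeland's variational principle [9] for a Lipschitz function of $\ell-1$ variables. For stationary points of smooth functions in fixed dimension, the bounds in [5] and [13] are powers of the accuracy. For local guarantees on Lipschitz functions, Kornowski, Padmanabhan and Shamir [14] prove a lower bound exponential in the dimension. These results do not determine the cost of a nondominated solution.

Let $Q(W,\varepsilon)$ be the number of goal programs that a randomized method needs in the worst case for the cone $W$ (Definition 2.3). Our main result is that, for fixed $W$ and $\varepsilon\to0$,

$$(\log 1/\varepsilon)^{\ell/4-7/4-o(1)}\ \le\ Q(W,\varepsilon)\ \le\ C_W(\log 1/\varepsilon)^{\ell/4+3}.$$

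The upper bound (Theorem 3.1) holds for every closed, convex, acute $W\supset E^\ell_+$. The lower bound (Theorem 4.1) holds when also $\ell\ge8$ and $E^\ell_+\setminus\{0\}\subset\operatorname{Int}W$. By comparison, maximizing a weighted sum to accuracy $\varepsilon$ takes at least a constant times $\varepsilon^{-(\ell-1)}$ goal programs. Theorem 5.1 treats a growing number of objectives for cones defined by bounds on weight ratios.

Several ingredients have precedents. Successive penalties are used in the proofs of variational principles [4], [9], and a slowly growing slope tolerance is used in [5], [13]. Sampling followed by local exploration is due to Aldous [2]. Hidden random paths give the lower bounds for local search in [1], [2]. We also use sup-convolution [7] and tie-breaking by perturbation [8].

## 2. Goal Programs and Nondominated Solutions

In this section we fix the model and translate nondominance into a statement about one scalar function.

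Let $X\subset E^n$ be nonempty, compact and convex. Let $f:X\to[0,1]^\ell$, $\ell\ge2$, be continuous with quasi-concave components. The dominance cone $W\supset E_+^\ell$ is closed, convex and acute, the last meaning $W\cap(-W)=\{0\}$. Then $f$ is $W$-quasiconcave in the sense of [6]. The cone of weights

$$V=-W^*=\{p:\ p\cdot w\ge0\text{ for all }w\in W\}$$

lies in $E^\ell_+$ and has nonempty interior.

We write $e=(1,\dots,1)$ and $K=\log(1/\varepsilon)$, where $0<\varepsilon\le1/2$. The Euclidean norm is $|\cdot|$, and $B(x,r)$ is a closed ball. In Sections 2–4, constants may depend on $W$, and hence on $\ell$.

**Definition 2.1** (cf. [15]): A point $\bar x\in X$ is an *$\varepsilon$-nondominated solution* associated with $W$ if no $x\in X$ satisfies $f(x)\in f(\bar x)+\varepsilon e+W$.

**Definition 2.2:** The *goal program* with goal $r\in E^\ell$ is

$$g(r)=\underset{x\in X}{\text{Max}}\ \min_i\,(f_i(x)-r_i).$$

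**Definition 2.3:** A *method* knows $X$, $W$ and $\varepsilon$, and learns about $f$ only by choosing goals adaptively. For each goal it receives an optimal solution $x$ and its outcome $f(x)$, with ties resolved by an arbitrary fixed rule. We let $Q(W,\varepsilon)$ be the least $Q$ for which some randomized method uses at most $Q$ goals and returns an $\varepsilon$-nondominated solution with probability at least $2/3$, for all $n$, $X$ and $f$.

Fix $p^0\in\operatorname{Int}V$ with $p^0\cdot e=1$. Identify $U=\{u:p^0\cdot u=0\}$ isometrically with $E^d$, where $d=\ell-1$. Each vector of $E^\ell$ has a unique expression $u+te$ with $u\in U$. With $\Pi$ the orthogonal projection onto $U$, put

$$D=-\Pi\{p\in V:p\cdot e=1\},\qquad D_0=-\Pi\{p\ge0:p\cdot e=1\}.$$

Let $N$ and $N_0$ be the support functions of $D$ and $D_0$. Then

$$u+te\in W\iff t\ge N(u).\tag{2.1}$$

Moreover, an outcome $z+te$ has value $t-N_0(z-u)$ for the goal $u\in U$.

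We have $0\in\operatorname{Int}D$ and $D\subset D_0\subset B(0,1)$. Hence $\theta|u|\le N(u)\le N_0(u)\le|u|$ for some $\theta\in(0,1]$. The function $g$ is 1-Lipschitz.

**Lemma 2.1:** Let $J\subset U$ contain the $U$-component of every point of $[0,1]^\ell$. If $f(\bar x)\ge u+te$ and

$$g(u')<t+\theta|u'-u|+\varepsilon\quad\text{for all }u'\in J,$$

then $\bar x$ is $\varepsilon$-nondominated.

**Proof:** Otherwise some outcome $u'+t'e$ lies in $u+(t+\varepsilon)e+W$. By (2.1), $g(u')\ge t'\ge t+\varepsilon+N(u'-u)$, a contradiction. Q.E.D.

The next lemma realizes any finite list of outcomes. Weber [18] gives a related construction for markets.

**Lemma 2.2:** Let $y^1,\dots,y^n\in[0,1]^\ell$. On the unit simplex $X$ of $E^n$, define

$$f_i(x)=\min_a\max\{y_i^a,\ 1-nx_a\}.$$

These functions are continuous and quasi-concave, and vertex $a$ has outcome $y^a$. Every goal program has an optimal vertex. If $x$ is $\varepsilon$-nondominated and $x_a$ is a largest coordinate of $x$, then vertex $a$ is $\varepsilon$-nondominated.

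**Proof:** Each $f_i$ is a minimum of continuous monotone functions of single coordinates. Its values at the vertices are as stated. If $x_a\ge1/n$, then $f(x)\le y^a$, which gives the last two assertions. Q.E.D.

Lemma 2.2 shows why weighted sums are expensive. Take the outcomes $z+e/2$, with $z$ on a grid of mesh $\varepsilon$ in a small fixed cube of $U$. Raise one of them, chosen at random in the middle half of the cube, by $2\varepsilon e$. The raised outcome is optimal for a goal $u$ only if $|z-u|=O(\varepsilon)$, since otherwise a grid point further along the segment toward $u$ does better. Maximizing $p^0\cdot f$ within $\varepsilon$ requires locating this outcome, and so takes at least $c\,\varepsilon^{-d}$ goals.

## 3. A Randomized Method for Nondominated Solutions

We first reduce the global condition of Lemma 2.1 to a local one (Lemma 3.1). We then introduce penalties that confine each stage of the search to a thin region with $O(K^{\ell/2})$ cells (Lemma 3.2). The method samples about the square root of that number of cells, and repairs a stage only if the sample later proves misleading.

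**Theorem 3.1:** Let $W\supset E^\ell_+$ be closed, convex and acute. There is a randomized method that always stops with an $\varepsilon$-nondominated solution and solves $O(K^{\ell/4+3})$ goal programs in expectation. Each need only be solved within $c\varepsilon$ of its optimal value. In particular, $Q(W,\varepsilon)=O(K^{\ell/4+3})$.

We may assume that $\varepsilon$ is small. Put $L=\sqrt d+1$ and $\kappa=\theta/2$. Take $J$ to be a fixed cube, and write its side as $2^Mh$, where $\varepsilon/2\le(L+1)h<\varepsilon$. Measuring coordinates from a corner of $J$, let

$$\Gamma=h\{0,\dots,2^M-1\}^d.$$

Let $\Gamma_j$ consist of the points of $\Gamma$ whose coordinates are multiples of $2^jh$. Write $\|\cdot\|$ for the maximum norm. Two grid points are *neighbors* if their distance in this norm is $h$.

For $u\in\Gamma$, let $\tilde g(u)$ be the value attained by the solution returned for the goal $u$. We regard this solution as fixed in advance and assume only $g-h\le\tilde g\le g$. Then $\tilde g$ is $L$-Lipschitz on $\Gamma$ for $\|\cdot\|$. With $A=1+4L/\kappa$, define on $\Gamma$

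$$G(x)=\max_{0\le j\le M}\ \max_{z\in\Gamma_j}\big[\tilde g(z)-\kappa\|x-z\|-2L(\|x-z\|-A2^jh)_+\big].$$

**Lemma 3.1:**

(i) $G$ is $3L$-Lipschitz for $\|\cdot\|$, and one value of $G$ costs $O(K)$ goal programs.

(ii) If $G(x')<G(x)+\kappa h$ for all neighbors $x'$ of $x$, then the solution returned for the goal $x$ is $\varepsilon$-nondominated.

**Proof:** (i) Each term is $3L$-Lipschitz. The term $j=0$, $z=x$ equals $\tilde g(x)$, and every term with $\|x-z\|>2A2^jh$ is smaller. So only $O(1)$ terms matter for each $j$.

(ii) A maximizing term at $x$ must have $z=x$, since otherwise one step toward $z$ raises it by at least $\kappa h$. Thus $G(x)=\tilde g(x)$.

Let $x'\in\Gamma$ and $s=\|x'-x\|$. If $s\le Ah$, the term $j=0$, $z=x'$ gives $\tilde g(x')\le\tilde g(x)+\kappa s$. Otherwise take the least $j$ with $(A-1)2^jh\ge s$, and take $z\in\Gamma_j$ within $2^jh$ of $x'$. Then $\|x-z\|\le A2^jh$ and $2^jh<2s/(A-1)$. Hence

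$$\tilde g(x')\le\tilde g(x)+\kappa s+(\kappa+L)2^jh\le\tilde g(x)+\theta s.$$

Every point of $J$ is within $h$ of $\Gamma$. So $g(u')\le\tilde g(x)+\theta|u'-x|+(L+1)h$ on $J$, and Lemma 2.1 applies. Q.E.D.

**Lemma 3.2:** Let $0<\eta\le1/2$ and $\psi(x)=\alpha|x-c|^{1+\eta}+\text{const}$, with $\alpha>0$. Let $R=|y-c|>0$, and put

$$\psi'(x)=\tfrac12\big(\psi(2x-y)+\psi(y)\big).\tag{3.1}$$

Then $\psi'$ has the same form, with center $(c+y)/2$ and coefficient $2^\eta\alpha$. Also $\psi'\ge\psi$, with equality at $y$, and $\psi'-\psi>\alpha\eta R^{1+\eta}/50$ outside

$$\Omega=\{y+\Delta:\ |\Delta|\le R/4,\ |\Delta_\perp|\le\sqrt\eta\,R\}.$$

Here $\Delta_\perp$ is the component of $\Delta$ orthogonal to $y-c$.

**Proof:** The form of $\psi'$ follows by substitution. By convexity,

$$(\psi'-\psi)(y+\Delta)=\tfrac12\big[\psi(y+2\Delta)-2\psi(y+\Delta)+\psi(y)\big]$$

is nonnegative and nondecreasing along rays from $y$.

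Let $|\Delta|\le R/4$ and $v=y-c+t\Delta$, with $0\le t\le2$. The second derivative of $\psi(y+t\Delta)$ in $t$ is

$$\alpha(1+\eta)|v|^{\eta-1}\big[\eta|\Delta|^2+(1-\eta)R^2|\Delta_\perp|^2/|v|^2\big].$$

Since $R/2\le|v|\le3R/2$, we obtain

$$(\psi'-\psi)(y+\Delta)\ge\tfrac13\alpha R^{\eta-1}\big[\eta|\Delta|^2+\tfrac29|\Delta_\perp|^2\big].$$

This exceeds $\alpha\eta R^{1+\eta}/50$ if $|\Delta|=R/4$ or $|\Delta_\perp|>\sqrt\eta R$. Monotonicity along rays covers $|\Delta|>R/4$. Q.E.D.

**Proof of Theorem 3.1:** *States.* Put $\alpha_0=\kappa/(24\sqrt d)$ and $\sigma=\alpha_0/200$. Let $\delta_0$ be $4L$ times the side of $J$. Let $m=O(K)$ be the least integer with $\delta_0(3/4)^m\le\kappa h/4$, and put $\eta=1/m$.

The method keeps a chain of states $(\psi_i,y_i)$, where $y_i\in\Gamma$ and $\psi_i$ has center $c_i$ and coefficient $\alpha_i$. Write

$$R_i=|y_i-c_i|,\qquad \delta_i=\sigma\eta R_i,\qquad F_i=G-\psi_i,$$

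and let $\Omega_i$ be the region of Lemma 3.2. Initially $y_0$ is arbitrary and $c_0$ is at distance $\delta_0/(\sigma\eta)$ from it. Each $\psi_i$ is obtained from $(\psi_{i-1},y_{i-1})$ by (3.1), and we always have

$$y_i\in\Omega_{i-1},\qquad F_i(y_i)\ge F_i(y_{i-1}).\tag{3.2}$$

Consequently $\delta_{i-1}/4\le\delta_i\le3\delta_{i-1}/4$. Call state $i$ *terminal* if $\delta_i\le\kappa h/4$. We never extend the chain beyond a terminal state, so $i\le m$.

For small $\varepsilon$ we have $R_0\ge\max\{1,\operatorname{diam}J\}$ and $(2R_0)^\eta\le2$. Also $\alpha_0\le\alpha_i\le2\alpha_0$, $R_i^\eta\ge1/4$, and $|x-c_i|\le2R_0$ on $J$. It follows that

$$\alpha_i\eta R_i^{1+\eta}/50\ge\delta_i,\qquad |\nabla\psi_i|\le6\alpha_0=\kappa/(4\sqrt d)\ \text{ on }J.\tag{3.3}$$

In particular, $F_i$ is $4L$-Lipschitz for $\|\cdot\|$.

The method also keeps a set $Z\subset\Gamma$. A *witness against state $i$* is a point $w\in Z$ with $F_i(w)>F_i(y_i)+\delta_i$. Lemma 3.2, (3.2) and (3.3) give:

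(∗) If $x\in Z$ and $F_i(x)\ge F_i(y_i)$, then $F_{i-1}(x)\ge F_{i-1}(y_{i-1})$. If in addition $x\notin\Omega_{i-1}$, then $x$ is a witness against state $i-1$.

Call state $a$ *certified* if $y_a\in Z$ and the following hold:

- (C1) There is no witness against state $a$.
- (C2) If $x\in Z$ and $F_a(x)\ge F_a(y_a)$, then all neighbors of $x$ lie in $Z$.

State $0$ is certified with $Z=\Gamma$.

*Cells.* For $i\ge1$, partition $\Gamma$ into equal dyadic cubes, as large as possible subject to having $\|\cdot\|$-diameter at most $\delta_{i-1}/(32L)$. These are the *$i$-cells*. On each of them $F_i$ varies by at most $\delta_{i-1}/8$. The partitions become finer as $i$ increases. When state $a\ge1$ is certified, $Z$ will be a union of $a$-cells.

Call the lowest corner of a cell its *base point*. Call two cells *adjacent* if they contain neighboring points. Base points of $i$-cells are spaced at least a constant times $\eta R_{i-1}$ apart. The number lying in $\Omega_{i-1}$ is therefore

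$$O(\eta^{-1}\eta^{-(d-1)/2})=O(K^{\ell/2}).$$

Choose an integer $S=O(K^{\ell/4})$ such that this number is at most $S^2$.

*One round.* Start with a chain ending at a certified state $a$.

1. **Descent.** While the last state $i-1$ is not terminal, form $\psi_i$. Draw $S$ independent uniform samples from the base points of $i$-cells in $Z\cap\Omega_{i-1}$, if there are any. Let $y_i$ maximize $F_i$ among the samples and $y_{i-1}$.

2. **Test.** Let state $i$ be terminal. By (∗) and (C2), all neighbors of $y_i$ lie in $Z$. If none is a witness against state $i$, return the solution for the goal $y_i$.

3. **Repair.** We now have a witness $w$ against the last state $i$, and $i>a$ by (C1). Call an $i$-cell in $Z$ *high* if $F_i$ exceeds $F_i(y_i)$ at its base point. The cell of $w$ is high. Explore its connected component of high cells.
   - If a high cell with base point outside $\Omega_{i-1}$ is met, that point is a witness against state $i-1$ by (∗). Discard state $i$ and repeat the repair with this witness.
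   - Otherwise let $y$ maximize $F_i$ among the base points of the component. Let $Z'$ be the union of the component and its adjacent cells in $Z$. Replace $y_i$, $Z$, $a$ by $y$, $Z'$, $i$, and end the round.

*Correctness.* If the test stops the method, (3.3) gives $G(x')\le G(y_i)+\kappa h/2$ at every neighbor $x'$. Lemma 3.1 then applies.

We check that a completed repair certifies state $i$. Here $y_i$ denotes the old point. We have

$$F_i(y)\ge F_i(w)-\delta_{i-1}/8>F_i(y_i)+\delta_{i-1}/8.\tag{3.4}$$

Since $y\in\Omega_{i-1}$, condition (3.2) is preserved. On $Z'$ we have $F_i\le F_i(y)+\delta_{i-1}/8$, which gives (C1).

Now let $x\in Z'$ and $F_i(x)\ge F_i(y)$. By (3.4) the cell of $x$ is high, so it belongs to the component. The neighbors of $x$ lie in $Z$, by (∗) and the old (C2). Hence they lie in $Z'$, which gives the new (C2).

The certified index increases in every round that does not stop. So there are at most $m+1$ rounds.

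*Cost.* Condition on the history before state $i$ is sampled. The expected number of base points in $Z\cap\Omega_{i-1}$ that are strictly better than all $S$ samples is at most $S^2/(S+1)$. Each state is repaired at most once, and a cell has fewer than $3^d$ adjacent cells. Creating and repairing a state therefore costs $O(S)$ values of $G$ in expectation.

At most $m(m+1)$ states are created. By Lemma 3.1, the expected number of goal programs is $O(K^3S)$. Markov's inequality gives the bound on $Q(W,\varepsilon)$. Q.E.D.

The bound does not involve $n$. Suppose the goal programs can be solved to accuracy $h$ at a cost polynomial in $n$ and $\log(1/h)$, as by the ellipsoid method under its usual hypotheses [16]. Then, for fixed $W$, their expected total cost is polynomial in $n$ and $\log(1/\varepsilon)$.

## 4. Construction of Hard Programs

We now show that the coefficient $1/4$ cannot be improved. Lemma 4.1 builds a random function whose slope is at least a small number $\beta$ wherever a method is likely to look. Lemma 4.2 adds such a function to a given frontier in a way that makes the frontier slightly steeper. After about $\beta^{-2}$ repetitions at decreasing scales, the outcomes a method is likely to find are all dominated.

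**Theorem 4.1:** Let $\ell\ge8$, and let $W$ be closed, convex and acute with $E^\ell_+\setminus\{0\}\subset\operatorname{Int}W$. Then

$$Q(W,\varepsilon)\ge K^{(\ell-7)/4-o(1)}\quad\text{as }\varepsilon\to0.$$

Put $k=d-1=\ell-2$. Let $\Lambda$ be a sufficiently large integer and $\beta=\Lambda^{-2}$. A vector $q$ is a *supergradient* of $\varphi$ at $x$ if

$$\varphi(x')\le\varphi(x)+q\cdot(x'-x)+o(|x'-x|).$$

A supergradient of a maximum of functions is a supergradient of each function attaining the maximum at that point.

**Lemma 4.1:** There are a number $T\ge1$ with $\log T=O(\log^2\Lambda)$, a random function $\Phi$ on $E^k$, and a random set of points called *summits*, such that:

(i) $\Phi$ is 2-Lipschitz and $|\Phi|\le T$.

(ii) At every point other than a summit, each supergradient of $\Phi$ has length at least $\beta$.

(iii) If a procedure adaptively inspects $\Phi$ on $Q\le\Lambda^k$ unit balls, the probability that one of them contains a summit is $O(Q\Lambda^{1-k}\log^2\Lambda)$.

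**Proof:** Let $\nu(j)$ be the exponent of 2 in $j$. A path $\gamma$ starts at $0$ and makes $\Lambda^k+1$ straight steps. Step $j$ lasts for time $\Lambda^{1+\nu(j)}$. The velocities are independent and uniform in the unit ball. Let $T_j$ be the time at which step $j$ ends, with $T_0=0$, and let $T$ be the total time. Then $\log T=O(\log^2\Lambda)$.

Consecutive steps that all have $\nu(j)<s$ last together at most

$$\sum_{\nu<s}2^{s-1-\nu}\Lambda^{1+\nu}\le2\Lambda^s.\tag{4.1}$$

Put $R(0)=\infty$, $R(T_j)=3\Lambda^{\nu(j)}$ for $j\ge1$, and $R(t)=0$ at all other times. Define

$$\Psi(x)=\max_{0\le t\le T}\big[\beta t-\beta|x-\gamma(t)|-(|x-\gamma(t)|-R(t))_+\big].$$

The bracket is upper semicontinuous in $t$, so the maximum is attained. Let $\Psi_i$ be the same maximum over $t\le T_i$.

Let $x\ne\gamma(T)$, and let $t$ attain the maximum. If $x\ne\gamma(t)$, moving toward $\gamma(t)$ raises $\Psi$ at rate at least $\beta$. If $x=\gamma(t)$, moving along the path does so. Thus every supergradient at $x$ has length at least $\beta$.

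We next show that

$$\Psi_i(x)\ge\beta T_i-5|x-\gamma(T_i)|/\Lambda-5\beta.\tag{4.2}$$

Take the least $s\ge0$ with $\Lambda^s\ge|x-\gamma(T_i)|$, and round $i$ down to a multiple $i'$ of $2^s$. By (4.1), $T_i-T_{i'}\le2\Lambda^s$. Hence $|x-\gamma(T_{i'})|\le3\Lambda^s\le R(T_{i'})$. The term $t=T_{i'}$ is therefore at least $\beta T_i-5\beta\Lambda^s$, which gives (4.2).

Now condition on the first $i$ steps and fix $x$. We claim that

$$\Pr\big[\Psi\ne\Psi_{i+1}\text{ somewhere on }B(x,1)\big]=O(\Lambda^{1-k}\log T).\tag{4.3}$$

If this event occurs, some term with $t=T_i+\tau$ and $\tau>\Lambda$ exceeds $\Psi_i$ at a point $x'\in B(x,1)$. For this term $R(t)\le3\tau/\Lambda$. With $r=|x'-\gamma(t)|$, inequality (4.2) gives

$$\beta\tau-r+3\tau/\Lambda>-5(r+\tau)/\Lambda-5\beta.$$

Hence $r\le10\tau/\Lambda$. Round $\tau$ down to a number $\tau'$ of the form $\Lambda(1+1/\Lambda)^s$, with $s\ge0$ an integer. Then

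$$|x-\gamma(T_i+\tau')|\le13\tau'/\Lambda.\tag{4.4}$$

There are $O(\Lambda\log T)$ possible values of $\tau'$; fix one. By (4.1), the complete steps in $[T_i,T_i+\tau']$ last at most twice as long as the longest of them. So a single step occupies at least a third of this interval. Given all the other velocities, $\gamma(T_i+\tau')$ is uniform in a ball of radius at least $\tau'/3$. Thus (4.4) has probability at most $(39/\Lambda)^k$, and (4.3) follows.

Run an inspecting procedure, answering its $i$-th inspection with $\Psi_i$. Its $i$-th ball then depends only on the first $i-1$ steps. By (4.3), all these answers agree with $\Psi$, except with probability $O(Q\Lambda^{1-k}\log T)$. When they agree, the run is the true run on $\Psi$. No inspected ball then contains $\gamma(T)$, because $\Psi(\gamma(T))=\beta T>\beta T_i\ge\Psi_i$.

Finally, $-\beta|x|\le\Psi(x)\le\beta T$, with $\Psi(x)=-\beta|x|$ for $|x|\ge2T$. Put

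$$\Phi(x)=\max_{v\in6T\mathbb Z^k}\Psi(x-v),$$

with summits $\gamma(T)+6T\mathbb Z^k$. Properties (i) and (ii) follow. On a given unit ball, $\Phi$ is either nonrandom and free of summits, or equal to one known translate of $\Psi$. This gives (iii). Q.E.D.

We now choose a measure of steepness. The hypothesis on $W$ makes every nonzero vector of $V$ strictly positive, so $D\subset\operatorname{Int}D_0$. Put

$$H(q)=|q|^2+A\operatorname{dist}(q,D),$$

with $A$ so large that $\{H\le4\}\subset\operatorname{Int}D_0$. Note that $H\le1$ on $D$. Fix $\mu\in(0,1/2]$ such that $H$ varies by at most $1/2$ over distances up to $2\mu$ within $B(0,2)$. Put

$$b=\mu^2\beta^2,\qquad \xi=\Lambda^{-9},\qquad a=\Lambda^{-20}.$$

**Lemma 4.2:** There are a number $\delta\in(0,1]$ with $\log(1/\delta)=O(\log^2\Lambda)$ and a rule that assigns to each 1-Lipschitz $\varphi$ on $E^d$, and each $\Phi$ of Lemma 4.1, a locally Lipschitz function $\varphi^+$ with the following properties.

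(i) $|\varphi^+-\varphi|\le1$, and $\varphi^+(x)$ depends on $\varphi$ only through its restriction to $B(x,3)$.

(ii) For each $x$ there is a list $\mathcal L(x)$ of $O(1)$ unit balls in $E^k$, determined by $x$ and $\varphi$. On $B(x,\delta)$, the function $\varphi^+$ depends on $\Phi$ only through its restriction to these balls.

(iii) Let $q^+$ be a supergradient of $\varphi^+$ at $x'\in B(x,\delta)$. Then $\varphi$ has a supergradient $q$ at a point of $B(x',3)$ such that
$$H(q^+)\le\max\{H(q)+\xi,\,3\}.$$
If no ball of $\mathcal L(x)$ contains a summit, then also
$$H(q^+)\ge\min\{H(q)+b,\,2\}-\xi.$$

**Proof:** We replace $\varphi$ by a maximum of paraboloids, few of which compete at any point, and add a copy of $\Phi$ to each.

*Breaking ties.* Take any $d+2$ distinct points $z_i\in a\mathbb Z^d$ forming a set of diameter at most 5. By Cramer's rule there are integers $n_i$, not all zero, with

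$$\sum n_i=0,\qquad\sum n_iz_i=0,\qquad|n_i|\le a^{-C}.$$

Fix one such relation for each set, using the same relation for its translates.

For $C$ large enough, there is a map $\pi:a\mathbb Z^d\to[0,1)$ such that every sum $\sum n_i\pi(z_i)$ is at distance at least $a^C$ from the integers. Indeed, choose $\pi$ with period 6 in each coordinate and with independent uniform values on one period. Each sum is uniform modulo 1, and there are only $a^{-O(1)}$ different sums, so a union bound applies. Fix such a $\pi$.

For $z\in a\mathbb Z^d$, let $c(z)$ be the largest element of $a(\pi(z)+\mathbb Z)$ not exceeding $\varphi(z)-|z|^2/2$. Put

$$\Theta_z(x)=c(z)+z\cdot x-|x|^2/2=\varphi(z)-|x-z|^2/2+O(a).$$

Then $\max_z\Theta_z(x)$ is within $O(a)$ of

$$\max_y\,[\varphi(y)-|x-y|^2/2]\ \in\ [\varphi(x),\,\varphi(x)+1/2].\tag{4.5}$$

Put $\tau=a^{2C+2}$. Call $z$ *leading at $x$* if $\Theta_z(x)\ge\max_{z'}\Theta_{z'}(x)-\tau$. Since $\varphi$ is 1-Lipschitz, a leading point satisfies $|z-x|\le5/2$.

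At most $d+1$ points are leading at $x$. For if $d+2$ were, the number $\sum n_i\Theta_{z_i}(x)=\sum n_ic(z_i)$ would have absolute value at most $(d+2)a^{-C}\tau$ and at least $a^{C+1}$.

*Definition of $\varphi^+$.* For $z,w\in a\mathbb Z^d$, fix a subgradient of the convex function $H$ at $z-w$. Let $P_{zw}$ be a $k\times d$ matrix whose rows are orthonormal and orthogonal to that subgradient. Let $\chi_{zw}=1$ if $H(z-w)\le2$, and $\chi_{zw}=0$ otherwise. With $\delta=\tau/(20T)$, put

$$\varphi^+(x)=\max_{z,w}\big[\Theta_z(x)-|x-w|^2+\chi_{zw}\,\mu\delta\,\Phi(P_{zw}x/\delta)\big].$$

The last term has absolute value at most $\tau/40$. So a maximizing pair at $x'$ has $|w-x'|=O(a)$, and $\Theta_z(x')$ is within $\tau/20$ of $\max_{z'}\Theta_{z'}(x')$. This proves (i) and the local Lipschitz property.

Let $|x'-x|\le\delta$, and let $z^*$ maximize $\Theta_{z^*}(x)$. The function $\Theta_z-\Theta_{z^*}$ is affine with gradient of length at most 6. Hence $z$ is leading at $x$. Thus only $O(1)$ pairs, determined by $x$ and $\varphi$, can be maximizing on $B(x,\delta)$. Let $\mathcal L(x)$ consist of the unit balls about the corresponding points $P_{zw}x/\delta$. This proves (ii).

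*Supergradients.* Let $(z,w)$ be maximizing at $x'$, and put $q_0=z-w$. Let $y$ maximize $\varphi(y)-|x'-y|^2/2-|y-z|^2$. Since $z$ is within $O(a)$ of optimal in (4.5) at $x'$, we have $|y-z|=O(\sqrt a)$. So $y\in B(x',3)$, and

$$q=(y-x')+2(y-z)=q_0+O(\sqrt a)$$

is a supergradient of $\varphi$ at $y$.

If $\chi_{zw}=0$, then $q^+=q_0+O(a)$ and $H(q_0)>2$. Both inequalities in (iii) follow.

If $\chi_{zw}=1$, then $q^+=q_0+\mu P_{zw}^{\mathsf T}v+O(a)$, where $v$ is a supergradient of $\Phi$ at $P_{zw}x'/\delta$. As $|v|\le2$, we get $H(q^+)\le3$. The function $H-|\cdot|^2$ is convex, and $P_{zw}^{\mathsf T}v$ is orthogonal to the chosen subgradient. Therefore

$$H(q_0+\mu P_{zw}^{\mathsf T}v)\ge H(q_0)+\mu^2|v|^2.$$

Away from the summits $|v|\ge\beta$, which completes (iii). Q.E.D.

**Proof of Theorem 4.1:** *The frontier.* Put $m=\lceil2/b\rceil=O(\Lambda^4)$, so that $m\xi\to0$ as $\Lambda\to\infty$. Put $r_j=a(\delta/10)^{j-1}$, $r=r_{m+1}$ and $\varepsilon=ar$. Then

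$$K=O(\Lambda^4\log^2\Lambda).\tag{4.6}$$

Let $\Phi_1,\dots,\Phi_m$ be independent copies of $\Phi$. Start from $\varphi_0(u)=\min\{q\cdot u:H(q)\le3\}$. Obtain $\varphi_j$ from $\varphi_{j-1}$ and $\Phi_j$ by applying Lemma 4.2 at scale $r_j$:

$$\varphi_j(u)=r_j\,\big(\varphi_{j-1}(r_j\,\cdot)/r_j\big)^+(u/r_j).$$

Rescaling does not change supergradients. By (iii) and induction, those of $\varphi_j$ lie in $\{H\le3+j\xi\}\subset\{H\le4\}\subset B(0,1)$. By Rademacher's theorem $\varphi_j$ is 1-Lipschitz, so the construction can continue. Also $|\varphi_m-\varphi_0|\le2a$.

Let $\mathcal L_j(u)$ be the list for the point $u/r_j$ at stage $j$. Since

$$r+3\sum_{j<i\le m}r_i\le\delta r_j,\tag{4.7}$$

properties (i) and (ii) give:

(∗∗) On $B(u,r)$, the function $\varphi_m$ depends on $\Phi_j$ only through the balls of $\mathcal L_j(u)$. This list is determined by $u$ and $\Phi_1,\dots,\Phi_{j-1}$.

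*The program.* Let $J$ now be a cube in $U$ with center $0$ and diameter $1/4$. Fix a Lipschitz function $\omega:U\to[0,1]$ equal to 1 on $J/2$ and to 0 outside $3J/4$. Put $\varphi=(1-\omega)\varphi_0+\omega\varphi_m$. Almost everywhere, its gradient is within $O(a)$ of the convex set $\{H\le4\}$. So for some constant $c>0$,

$$\varphi(u')-\varphi(u)\le N_0(u'-u)-c|u'-u|.\tag{4.8}$$

Apply Lemma 2.2 to the outcomes $z+(1/2+\varphi(z))e$, with $z$ on a fixed grid of mesh at most $\varepsilon$ in $J$. These outcomes lie in $[0,1]^\ell$. Answer each goal by the first optimal vertex.

Adding a multiple of $e$ to a goal does not change the answer, so consider a goal $u\in U$. An optimal $z$ maximizes $\varphi(z)-N_0(z-u)$. Let $u'$ be the point of $[z,u]\cap J$ nearest to $u$. By (4.8), the value of $z$ is at most

$$\varphi(u')-N_0(u'-u)-c|z-u'|.$$

A grid point nearest to $u'$ has value at least $\varphi(u')-N_0(u'-u)-O(\varepsilon)$. Hence $|z-u'|=O(\varepsilon)$. If $u\in J$, the answer is therefore determined by $\varphi_m$ on $B(u,r)$. If $u\notin J$, it is determined by $\varphi$ near the boundary of $J$, where $\varphi$ is not random.

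*A solution reveals a summit.* Let the vertex indexed by $u$ be $\varepsilon$-nondominated. By (2.1),

$$\varphi(u')\le\varphi(u)+N(u'-u)+O(\varepsilon)\quad\text{for all }u'\in J.\tag{4.9}$$

Since $D\subset\operatorname{Int}\{H\le3\}$, we have $-\varphi_0(u)\ge N(-u)+c'|u|$ for some $c'>0$. Taking $u'=0$ in (4.9) gives $|u|=O(a)$. So $\varphi=\varphi_m$ on $B(u,r)$.

The function $\tilde N(v)=\max_{q\in D}(q\cdot v-\varepsilon|q|^2)$ is differentiable, has its gradient in $D$, and is within $\varepsilon$ of $N$. Let $x_m$ maximize

$$\varphi(x)-\tilde N(x-u)-|x-u|^2/r$$

on $J$. By (4.9), $|x_m-u|=O(\sqrt a\,r)$. Therefore $\varphi_m$ has a supergradient $q_m$ at $x_m$ within $O(\sqrt a)$ of $D$. In particular, $H(q_m)\le1+\xi$.

Apply (iii) for $j=m,\dots,1$. This produces supergradients $q_{j-1}$ of $\varphi_{j-1}$ at points $x_{j-1}\in B(x_j,3r_j)$. By (4.7), $x_j\in B(u,\delta r_j)$ for $j\ge1$. If no list $\mathcal L_j(u)$ met a summit of $\Phi_j$, induction on $j$ would give

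$$H(q_j)\ge\min\{jb,2\}-j\xi.$$

Then $H(q_m)\ge2-m\xi>1+\xi$, a contradiction. So for some $j$, a ball of $\mathcal L_j(u)$ contains a summit of $\Phi_j$.

*Counting.* Consider a method using $Q\le\Lambda^{k-5}$ goals. By Lemma 2.2 we may assume that it returns a vertex $u$. Fix $j$, the random choices of the method, and all $\Phi_i$ with $i\ne j$. By (∗∗), we can simulate the run and then inspect $\mathcal L_j(u)$ with $O(Q+1)$ inspections of $\Phi_j$.

Apply Lemma 4.1(iii) and sum over $j$. The success probability, averaged over our random programs, is

$$O\big((Q+1)\Lambda^{5-k}\log^2\Lambda\big).$$

Hence $Q(W,\varepsilon)\ge c\Lambda^{\ell-7}/\log^2\Lambda$. Finally, $Q(W,\varepsilon)$ is nonincreasing in $\varepsilon$. By (4.6) we may therefore take $\Lambda=K^{1/4-o(1)}$ for any small prescribed $\varepsilon$. Q.E.D.

## 5. Dominance Cones with Many Objectives

The constants above depend on the cone. We now let $\ell$ grow and ask how precisely a decision maker can specify the weights before the problem becomes intractable. For $\rho>1$, let $V_\rho=\{p\ge0:p_i\le\rho p_j\text{ for all }i,j\}$. The construction $W=-V^*$ of [6] gives

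$$W_\rho=\{w:\ w^+\ge\rho w^-\},\qquad w^\pm=\sum_i\max\{\pm w_i,0\}.$$

**Theorem 5.1:** There is an absolute constant $C$ such that, for all $\ell\ge2$ and $\rho>1$:

(i) $Q(W_\rho,\varepsilon)\le(\ell/\varepsilon)^{C(1+\ell/\sqrt\rho)}$ for $0<\varepsilon\le1/2$;

(ii) $Q(W_\rho,\varepsilon)+1\ge\frac1{10}\,2^{\lfloor\ell/(21\sqrt\rho)\rfloor}$ for $0<\varepsilon\le\ell^{-10}$.

Thus $Q(W_\rho,\ell^{-10})$ is polynomial in $\ell$ if $\rho$ is at least a fixed positive multiple of $\ell^2$, and superpolynomial if $\rho=o(\ell^2/\log^2\ell)$.

**Proof:** (i) Put $s=\lceil\ell\sqrt{2/\rho}\,\rceil$. Let $\mathcal T$ be the set of vectors in $(\varepsilon/2)\mathbb Z^\ell\cap[-2\ell-1,2]^\ell$ that have coordinate sum at least $\ell\varepsilon/2$ and are constant outside at most $2s$ coordinates. It has $(\ell/\varepsilon)^{O(s)}$ elements.

Start from the solution $\bar x$ of any goal program. Try all goals in $f(\bar x)+\mathcal T$. If one has nonnegative value, move to its solution and repeat. Each move raises $\sum f_i$ by at least $\ell\varepsilon/2$, so there are at most $2/\varepsilon$ moves.

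It remains to show that a move exists whenever some $w=f(x)-f(\bar x)-\varepsilon e$ lies in $W_\rho$. If $2s\ge\ell$, put $w'=w$, whose coordinate sum is nonnegative. Otherwise keep the $s$ largest coordinates of $w$ and the fewer than $s$ coordinates below $-w^-/s$. Replace all the others by $-w^-/s$. The resulting $w'\le w$ has coordinate sum at least

$$\frac s\ell w^+-w^--\frac\ell s w^-\ \ge\ \Big(\frac{s\rho}\ell-\frac{2\ell}s\Big)w^-\ \ge\ 0.$$

In either case, rounding $w'+\varepsilon e$ down to the grid gives an element of $\mathcal T$ that is at most $f(x)-f(\bar x)$.

(ii) Now put $s=\lfloor\ell/(21\sqrt\rho)\rfloor$. The assertion is trivial unless $s\ge4$, so assume this. Then $\rho\le\ell^2/441$. Put

$$t=\lceil16\rho s\rceil,\qquad M=\ell^7,\qquad A=\binom{t+\ell-1}{\ell-1}.$$

We have $t\le17\rho s$ and $M\ge16\rho^2\ell t$.

Give a vector $v\in\mathbb Z^\ell_+$ the outcome $(\sqrt{v_i/(2M)})_i$. Call $v$ *basic* if $\sum v_i=M$, and a *candidate* if $\sum v_i=M+t$. Each candidate is *present* independently with probability $6/(2^sA)$. An absent candidate is given the outcome $0$. Realize the basic and candidate outcomes by Lemma 2.2. Resolve ties by a fixed order with the basic vertices first.

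Say that one outcome *beats* another if their difference $w$ is nonzero and $w^+\ge2\rho w^-$. Nonzero coordinates of $w$ have size at least $1/(4M)$, so

$$w^+-\rho w^-\ge1/(8M)\ge\rho\ell\varepsilon.$$

Thus $w-\varepsilon e\in W_\rho$, and a beaten outcome is not $\varepsilon$-nondominated. The outcome $0$ is always beaten.

Let $v$ be basic. In the next two calculations we omit the factor $1/\sqrt{2M}$.

Suppose first that some $v_j<t$. Move one unit from a largest coordinate to coordinate $j$. The gain is at least $1/(2\sqrt t)$ and the loss is at most $\sqrt{\ell/M}$. So another basic vector beats $v$.

Suppose instead that all $v_j\ge t$. Call the $\lceil\ell/2\rceil$ smallest coordinates *low*, and let $v_*$ be the largest of them. Remove one unit from each of $s$ coordinates that are not low. Distribute $t+s$ units among the other $\ell-s$ coordinates. By symmetry, at least half of these distributions give at least half of the units to low coordinates. For them the gain is at least $t/(8\sqrt{v_*})$, while the loss is at most $s/\sqrt{v_*}$. The number of candidates that would beat $v$ if present is therefore at least

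$$\frac12\binom{\lfloor\ell/2\rfloor}{s}\binom{t+\ell-1}{\ell-s-1}\ \ge\ \frac A2\Big(\frac{\ell}{3s}\cdot\frac\ell{4t}\Big)^s\ \ge\ \frac A2\,2^s.$$

So any fixed basic vertex is $\varepsilon$-nondominated with probability at most $\exp(-3)$.

Now fix a goal. The vectors whose outcomes would do strictly better than every basic vector form a set $\{v\ge v^0\}$, with $v^0\in\mathbb Z_+^\ell$. This set contains no basic vector, so $\sum v^0_i>M$. It therefore contains at most $A$ candidates. The candidates change the answer with probability at most $6\cdot2^{-s}$.

Fix the random choices of a method that uses $Q$ goals and returns a vertex. Compare its run with the run in which no candidate is present. The runs differ with probability at most $6Q\,2^{-s}$. The latter run returns a fixed vertex, which is $\varepsilon$-nondominated with probability at most $\exp(-3)+6\cdot2^{-s}$. Hence

$$2/3\le6(Q+1)2^{-s}+\exp(-3),$$

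which gives (ii). Q.E.D.

## 6. An Illustrative Example

The two-objective example of [6, Section 5] shows why a method must compare distant outcomes, as the function $G$ of Lemma 3.1 does. Its objectives are

$$f_1=x_1(30-\tfrac14x_1-2x_2),\qquad f_3=x_2(66-\tfrac14x_2-6x_1).$$

The constraints are $0\le x_1,x_2\le10$, $x_1+x_2\le15$ and $3x_1+2x_2\le38$. Each objective is a product of two nonnegative affine functions, and so is quasi-concave. The cone $V$ is spanned by $(1.5,1)$ and $(4,1)$, and $W=-V^*$.

In [6] the arc from $E$ through $G$ to $H$ is reported as the nondominated set, on the ground that the normals of its approximating segments lie in $V$. Direct evaluation gives the following values.

| Point | $(x_1,x_2)$ | $(f_1,f_3)$ | $1.5f_1+f_3$ | $4f_1+f_3$ |
|---|---|---|---|---|
| $E$ | $(4.5,\ 7.84)$ | $(59.4,\ 290.4)$ | $379.5$ | $527.9$ |
| $G$ | $(6,\ 5.8)$ | $(101.4,\ 165.6)$ | $317.7$ | $571.2$ |
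| $H$ | $(7,\ 4.52)$ | $(134.5,\ 103.4)$ | $305.1$ | $641.3$ |
| $Z$ | $(10,\ 0)$ | $(275,\ 0)$ | $412.5$ | $1100$ |

The feasible point $Z$ is strictly best in both of the last two columns. It therefore dominates $E$, $G$ and $H$, and the reported set needs correction. With quasi-concave objectives, a normal in $V$ does not establish nondominance.

## 7. Concluding Remarks

For a fixed acute dominance cone, the failure of quasi-concavity under addition makes weighted sums expensive but leaves a single nondominated solution accessible. Under the hypotheses of Theorem 4.1, the randomized cost is $(\log1/\varepsilon)^{\ell/4+O(1)}$ goal programs. For ratio cones with many objectives, at accuracy $\ell^{-10}$, the transition to polynomial cost occurs near $\rho=\ell^2$.

We have not determined the additive constant in the exponent, which lies between $-7/4$ and $3$. The bounds of Theorem 5.1 differ by a logarithmic factor in the exponent. Our hard programs have many variables, and the lower bounds do not cover methods that use formulas or derivatives of the objectives directly. Whether such methods can do better for a small number of variables remains open.
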